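# The range of generalized cone subconvexlikeness in set-valued optimization problems with compact image

Claude

*Autonomous unpublished manuscript*

**Abstract** The necessary conditions of Zhou, Yang and Peng for ϵ-Henig proper efficiency assume that $F-\overline y+\epsilon$ is generalized cone subconvexlike. We determine how nonconvex a problem can be when this holds at all of its Henig properly efficient points $\overline y$. The ordering cone is solid, vectorially closed and based, and the image of $F$ is compact in the order-unit norm. For $\epsilon=0$ we give a complete characterization: all these points are supported, and the only departures from convexity are holes in finite-dimensional flats that dominate the whole image. Hence such a problem is cone convexlike if its efficient set is contractible. If its image is finite, its efficient points form a tree. For $\epsilon\neq0$, the componentwise order of $\mathbb R^m$, and images of zero $(d+1)$-dimensional Hausdorff measure, we prove that $\epsilon$ must cover the gap between the convexified problem and its relaxation to $d+2$ objectives at a time. Neither the number $d+2$ nor the constant can be improved uniformly in $m$.

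**Keywords** Set-valued map · Generalized cone subconvexlikeness · Henig proper efficiency · Scalarization · Lower bound

**Mathematics Subject Classification** 90C26 · 90C29 · 52A30

## 1 Introduction

Linear scalarization of properly efficient solutions in the sense of Henig [1] requires some convexity, and many authors have weakened the convexity required. The resulting notions include generalized subconvexlikeness [2], near-subconvexlikeness [3] and ic-cone-convexlikeness [4]. For solid ordering cones they are essentially one condition [5,6]. Zhou, Yang and Peng [7] used it to prove scalarization and Lagrange multiplier theorems for ϵ-Henig proper efficiency in real ordered linear spaces. Related assumptions are used for other approximate solutions in [8,9]. Recent work such as [10,11] treats nonconvex problems by nonlinear scalarization instead.

The condition is not invariant under translations, and in [7] it is imposed on $F-\overline y+\epsilon$, where $\overline y$ is the solution under study. To scalarize the whole solution set, one needs it at every solution. It is therefore natural to ask which problems these theorems cover in full.

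The closest result known to us is due to Flores-Bazán, Hadjisavvas and Vera [12]. At a single point, they showed that a convexity condition of this kind is necessary for linear separation in dimension two, but not in higher dimensions. In geometry, related rigidity questions have been studied for sets with convex projections [13]. We know of no description, beyond two objectives, of the problems that satisfy the condition at all solutions.

We give such a description for $\epsilon=0$, in any dimension, when the cone is solid, vectorially closed and based and the image is compact in the order-unit norm. It shows that the gain over convexity is small. For continuous strictly quasiconvex objectives on a compact convex set there is no gain at all. A finite problem is excluded as soon as one weighted sum with positive weights has three non-collinear optimal outcomes. For the componentwise order we also show that a small positive tolerance does not in general remove the obstruction.

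Section 2 contains the notation and three lemmas. The characterization and its consequences are proved in Sect. 3. Finite problems are classified in Sect. 4. Section 5 gives the lower bound for $\epsilon$ and an example showing that it is sharp.

## 2 Preliminaries

Let $Y$ be a real linear space. We write $\mathrm{cor}$ for the algebraic interior, $\mathrm{vcl}$ for the vector closure, and $\mathrm{cone}(M):=\{\lambda y\mid \lambda\ge0,\ y\in M\}$. Throughout, $C\subseteq Y$ is a nontrivial pointed convex cone with $\mathrm{vcl}(C)=C$, and $e\in\mathrm{cor}(C)$ is fixed. The relation $y\le y'$ means $y'-y\in C$.

All topological notions in $Y$ refer to the order-unit norm
$$\|y\|:=\inf\{t>0\mid -te\le y\le te\}.$$
In this norm $C$ is closed, its interior is $\mathrm{cor}(C)$, and $|\varphi(y)|\le\varphi(e)\|y\|$ for every linear functional $\varphi$ that is nonnegative on $C$. In finite dimensions this is the usual topology.

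As in [7], $B$ is a *base* of $C$: it is convex, $C=\mathrm{cone}(B)$, and $0\notin B+V$ for some balanced absorbent convex set $V$. Let $B^{st}$ be the set of linear functionals $\varphi$ with $\inf\varphi(B)>0$. It is nonempty by separation, and its members are positive on $C\setminus\{0\}$. For $C=\mathbb R^m_+$ it consists of the vectors with positive entries.

Let $F:A\rightrightarrows Y$ be the objective map. **Unless stated otherwise, $K:=F(A)$ is nonempty and compact.** In particular, $K+C$ is closed. We denote the set of minimal points of $K$ by $\mathrm{Min}(K)$.

**Definition 2.1** [7] Let $M\subseteq Y$ and $\epsilon\in C$. A point $\overline y\in M$ belongs to $\epsilon\text{-HE}(M,B)$ iff
$$\mathrm{cone}(M-\overline y+\epsilon)\cap(-\mathrm{cone}(B+V))=\{0\}$$
for some balanced absorbent convex $V$ with $0\notin B+V$. For $\epsilon=0$ we call $\overline y$ a *Henig point* of $M$.

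**Definition 2.2** [2] A nonempty set $M\subseteq Y$, or a map with image $M$, is *generalized $C$-subconvexlike* iff $\mathrm{cone}(M)+\mathrm{cor}(C)$ is convex.

Put $Q(M):=\mathrm{cl}(\mathrm{cone}(M)+C)$. The next lemma is a form of [7, Lemma 2.1].

**Lemma 2.1** *$M$ is generalized $C$-subconvexlike iff $Q(M)$ is convex, iff $\mathrm{conv}(M)\subseteq Q(M)$.*

*Proof* The first equivalence follows from $Q(M)=\mathrm{cl}(\mathrm{cone}(M)+\mathrm{cor}(C))$ and $Q(M)+\mathrm{cor}(C)=\mathrm{cone}(M)+\mathrm{cor}(C)$. If $\mathrm{conv}(M)\subseteq Q(M)$, then $Q(M)=Q(\mathrm{conv}(M))$, which is convex. The converse is clear. □

**Lemma 2.2** [7, Theorem 4.1] *If $\overline y\in\epsilon\text{-HE}(M,B)$ and $M-\overline y+\epsilon$ is generalized $C$-subconvexlike, then some $\varphi\in B^{st}$ satisfies $\varphi(\overline y-\epsilon)\le\varphi(y)$ for all $y\in M$.*

**Definition 2.3** Let $\epsilon\in C$. The set $K$ has *property* $(H_\epsilon)$ iff $K-\overline y+\epsilon$ is generalized $C$-subconvexlike for every Henig point $\overline y$ of $K$.

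*Remark 2.1* By [7, Proposition 3.2], Henig points belong to $\epsilon\text{-HE}(K,B)$. So $(H_\epsilon)$ is needed in order to apply Lemma 2.2 to all ϵ-Henig properly efficient points.

Moreover, if $(H_{\epsilon_i})$ holds for a sequence $\epsilon_i\to0$ in $C$, then $(H_0)$ holds. Indeed,
$$\mathrm{conv}(K)-\overline y+\epsilon_i\subseteq Q(K-\overline y+\epsilon_i)\subseteq Q(K-\overline y),$$
and the last set is closed.

For $\varphi\in B^{st}$, let $K_\varphi$ be the set of minimizers of $\varphi$ on $K$. Points of these sets are called *supported*. They are minimal. They are also Henig points, as one sees by taking $V=\{y\mid |\varphi(y)|<\inf\varphi(B)\}$. Strict positivity of $\varphi$ gives
$$y\in\mathrm{conv}(K_\varphi),\quad x\in\mathrm{conv}(K),\quad x\le y\quad\Longrightarrow\quad x=y. \tag{1}$$

Let $V_\delta$ be the open ball of radius $\delta$ about $0$, and let $C_\delta:=\mathrm{cone}(B+V_\delta)$. Suppose that $\varphi\in B^{st}$, $\varphi(e)=1$, $\beta=\inf\varphi(B)$ and $0<\delta\le\beta/2$. Then $0\notin B+V_\delta$, the set $C_\delta$ is a convex cone containing $C$, and $C_\delta\setminus\{0\}$ is open. For $w=t(b+v)\in C_\delta$ we have $\varphi(w)\ge t\beta/2$ and $\mathrm{dist}(w,C)\le t\delta$. Hence
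$$\mathrm{dist}(w,C)\le\frac{2\delta}{\beta}\,\varphi(w),\qquad\forall w\in\mathrm{cl}(C_\delta). \tag{2}$$

The following density statement is of Arrow–Barankin–Blackwell type [14]. We prove the form that we need, using the functional of [15].

**Lemma 2.3** *Let $\eta>0$.*

(i) *For each $u\in K$ there is a Henig point $y$ of $K$ with $y\le u+\eta e$.*

(ii) *For each $u\in\mathrm{conv}(K)$ there are $\varphi\in B^{st}$ and $q\in\mathrm{conv}(K_\varphi)$ with $q\le u+\eta e$.*

*Proof* By (2) and the boundedness of $K$, we can fix $\delta$ so small that
$$x\in\mathrm{conv}(K),\quad u-x\in\mathrm{cl}(C_\delta)\quad\Longrightarrow\quad x\le u+\tfrac\eta2e. \tag{3}$$
The function $\xi(y):=\inf\{t\mid te-y\in C_\delta\}$ is finite, sublinear and continuous. It is negative on $-C_\delta\setminus\{0\}$, and $\xi(y)\le0$ implies $-y\in\mathrm{cl}(C_\delta)$.

(i) Let $y$ minimize $\xi(\cdot-u)$ on $K$. Then $K\cap(y-C_\delta)=\{y\}$, so $y$ is a Henig point. Since $\xi(y-u)\le0$, (3) applies.

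(ii) Let $t^*\le0$ be the infimum of $\xi$ on $\mathrm{conv}(K)-u$. Separate this set from the open convex set $\{\xi<t^*\}$, which contains $te-C_\delta$ for all $t<t^*$. After normalization we obtain $\varphi$ with
$$\varphi\ge0\text{ on }C_\delta,\qquad\varphi(e)=1,\qquad\varphi\ge t^*\text{ on }\mathrm{conv}(K)-u.$$
Thus $\varphi\le\xi$ and $\inf\varphi(B)\ge\delta/2$.

Choose $x_i\in\mathrm{conv}(K)$ with $0\ge\xi(x_i-u)\to t^*$. Then $\varphi(x_i)\to\min\varphi(K)$. For each $\rho>0$, compactness shows that $\varphi-\min\varphi(K)$ is bounded away from zero on the points of $K$ at distance at least $\rho$ from $K_\varphi$. The total weight of these points in a convex combination representing $x_i$ therefore tends to zero. Hence $\mathrm{dist}(x_i,\mathrm{conv}(K_\varphi))\to0$, and (3) completes the proof. □

## 3 Characterization of generalized cone subconvexlikeness

The main step is the following lemma. As in Bishop–Phelps arguments [16], we expand a convex set until it touches $K$. The set is shaped so that the point of contact is a Henig point.

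**Lemma 3.1** *Suppose that $(H_0)$ holds. Let $\varphi\in B^{st}$ and $q\in\mathrm{cl}(\mathrm{conv}(K_\varphi))\setminus K$. Let $N$ be the set of $y\in K$ such that $q$ lies between $y$ and another point of $K$. Then $\emptyset\ne N\subseteq K_\varphi$ and*
$$K\subseteq q+\mathrm{cone}(N-q)+C. \tag{4}$$

*Proof* We may assume that $q=0$ and $\varphi(e)=1$. Then $\min\varphi(K)=0$, and strict positivity gives $0\notin K+C$. The set
$$N=\{y\in K\mid -ty\in K\text{ for some }t>0\}$$
lies in $K_\varphi$. It is compact because $K$ is compact and $0\notin K$.

Fix $k\in K$ and $0<\delta\le\frac12\inf\varphi(B)$. Let $p$ be the Minkowski functional of the open convex neighbourhood of zero
$$O_\delta:=\{tk\mid 0\le t\le1\}+V_\delta-C_\delta .$$
It is continuous and sublinear, and it vanishes on $-C_\delta$. Let $y$ minimize $p$ on $K$, and put $s:=p(y)\le p(k)\le1$. Then $p\ge s$ on $K+C$.

*Step 1: $s>0$ and $y$ is a Henig point.* If $s=0$, then $y\in\tau O_\delta$ for all $\tau>0$, so $-y\in\mathrm{cl}(C_\delta)$. Since $\varphi(-y)\le0$, (2) gives $-y\in C$. This contradicts $0\notin K+C$.

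Now let $w\in C_\delta\setminus\{0\}$. For $\theta<1$ close to $1$ we have $w-(1-\theta)y\in C_\delta$, whence $p(y-w)\le\theta s<s$. Thus $y-w\notin K$, and $y$ is a Henig point.

*Step 2: $y\in N$.* By $(H_0)$ and Lemma 2.1, $-y\in Q(K-y)$. Since $y\in K$, every element of $\mathrm{cone}(K-y)+C$ has the form $(w-y)/\sigma$ with $w\in K+C$ and $\sigma>0$. So there are $\sigma_i>0$ and $r_i\to0$ with
$$w_i:=(1-\sigma_i)y+\sigma_ir_i\in K+C.$$
If $\sigma_i\le1$, then
$$s\le p(w_i)\le(1-\sigma_i)s+\sigma_ip(r_i),$$
so $p(r_i)\ge s$. Therefore $\sigma_i>1$ for large $i$.

If $\sigma_i\to\infty$ along a subsequence, then $w_i/\sigma_i\to-y$. As $K$ is bounded, this gives $-y\in C$, which is impossible. We may thus assume that $\sigma_i\to\sigma\ge1$. Then $(1-\sigma)y\in K+C$, and so $\sigma>1$. Since $\varphi\ge0$ on $K+C$, we get $\varphi(y)=0$. Strict positivity then gives $(1-\sigma)y\in K$. Hence $y\in N$.

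*Step 3: passage to the limit.* Write $y_\delta$ for $y$. As $y_\delta\in\mathrm{cl}(O_\delta)$, there are $t_\delta\in[0,1]$ and $c_\delta\in C_\delta$ with
$$\|t_\delta k-y_\delta-c_\delta\|\le2\delta .$$
Then $\varphi(c_\delta)\le\varphi(k)+2\delta$. By (2), $\mathrm{dist}(t_\delta k-y_\delta,C)\to0$ as $\delta\to0$. Compactness yields $y_0\in N$ and $t\in[0,1]$ with $y_0\le tk$. Here $t>0$, because $0\notin K+C$. Thus $k\in\mathrm{cone}(N)+C$. □

**Theorem 3.1** *The compact set $K$ has property $(H_0)$ iff the following conditions hold:*

(i) *every Henig point of $K$ is supported;*

(ii) *whenever $\varphi\in B^{st}$ and $K_\varphi$ is not convex, the flat $\mathrm{aff}(K_\varphi)$ is finite-dimensional, $K_\varphi$ contains the relative boundary of $\mathrm{conv}(K_\varphi)$, and*
$$K\subseteq\mathrm{aff}(K_\varphi)+C. \tag{5}$$

*Proof* *Necessity.* Lemma 2.2 gives (i). Suppose that $K_\varphi$ is not convex, and fix $q\in\mathrm{conv}(K_\varphi)\setminus K$. Then (4) gives (5). Put
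$$P:=\mathrm{cl}(\mathrm{conv}(K_\varphi)),\qquad L:=\mathrm{span}(K_\varphi-K_\varphi).$$

Apply Lemma 3.1 at an arbitrary $q'\in P\setminus K$. For $k\in K_\varphi$, the $C$-component in (4) is annihilated by $\varphi$, so it is zero. Thus the ray from $k$ through $q'$ meets $K_\varphi$ beyond $q'$. The convex cone $\mathrm{cone}(P-q')$ therefore contains $\pm(k-q')$ for all $k\in K_\varphi$. Hence
$$L\subseteq\mathrm{cone}(P-q'),\qquad\forall q'\in P\setminus K. \tag{6}$$

For $w\in L\setminus\{0\}$, take the largest $t\ge0$ with $q+tw\in P$. By (6), this point is in $K$. So it is in $K_\varphi$, and $t>0$. The unit sphere of $L$ is thus the image of $K_\varphi$ under $k\mapsto(k-q)/\|k-q\|$. It is compact, so $\dim L<\infty$. Consequently $P=\mathrm{conv}(K_\varphi)$, and (6) says that every point of $P\setminus K$ is a relative interior point of $P$. This proves (ii).

*Sufficiency.* Let $\overline y$ be a Henig point, and let $u\in\mathrm{conv}(K)+\eta e$ with $\eta>0$. By Lemma 2.1, it suffices to prove
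$$u-\overline y\in\mathrm{cone}(K-\overline y)+C. \tag{7}$$
This is immediate if $(1-\theta)u+\theta\overline y\in K+C$ for some $\theta\in[0,1)$. Suppose that there is no such $\theta$.

Lemma 2.3(ii) gives $\varphi\in B^{st}$ and $q\in P:=\mathrm{conv}(K_\varphi)$ with $q\le u$. Then $q\notin K$, so (ii) applies to $\varphi$. Choose $l\in\mathrm{aff}(P)$ with $l\le\overline y$. For $\theta\in[0,1)$,
$$(1-\theta)q+\theta l\le(1-\theta)u+\theta\overline y,$$
so the left side is not in $K$. The segment $[q,l)$ therefore avoids the relative boundary of $P$, and $l\in P$. By (i) and (1), $l=\overline y$.

The ray from $\overline y$ through $q$ leaves $P$ at a relative boundary point, which belongs to $K$. Hence $q-\overline y\in\mathrm{cone}(K-\overline y)$, and (7) follows. □

*Remark 3.1* If $\dim Y=2$, condition (ii) is automatic, in agreement with [12]. In higher dimensions, (ii) is exactly what the hypothesis of [7, Theorem 4.1], imposed at all Henig points with $\epsilon=0$, demands beyond its conclusion. Inclusion (5) is a global restriction: one missing point of one efficient face forces the flat of that face to dominate every outcome.

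The permitted holes can always be detected in the topology of the efficient set.

**Theorem 3.2** *Suppose that the compact set $K$ has property $(H_0)$ and that $K+C$ is not convex. Then some $K_\varphi$ is not convex. For every such $\varphi$, the relative boundary of $\mathrm{conv}(K_\varphi)$ is a topological sphere that cannot be contracted to a point within $\mathrm{Min}(K)$.*

*In particular, if $\mathrm{Min}(K)$ is contractible, then $(H_0)$ holds iff $K+C$ is convex.*

*Proof* If all $K_\varphi$ are convex, Lemma 2.3(ii) and the closedness of $K+C$ give $\mathrm{conv}(K)\subseteq K+C$. Then $K+C$ is convex.

Let $K_\varphi$ be nonconvex and put $P:=\mathrm{conv}(K_\varphi)$. Translate so that $0\in P\setminus K$, and let $L:=\mathrm{aff}(P)$. By Theorem 3.1, $L$ is a finite-dimensional subspace, $P\setminus K$ is open in $L$, and
$$\Gamma(k):=(k-C)\cap L$$
is nonempty and convex for $k\in K$. The map $\Gamma$ has closed graph. Its range is bounded, because $K$ is bounded and $L\cap(-C)=\{0\}$.

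We claim that $0\notin\Gamma(k)$ for $k\in\mathrm{Min}(K)$. By Lemma 2.3(i), choose Henig points $y_i\le k+e/i$, and let $l_i\in\Gamma(y_i)$. If $l_i\in P$, then $l_i=y_i\in K$ by (1). Thus $l_i\notin P\setminus K$. A cluster point $l$ of $(l_i)$ satisfies $l\in\Gamma(k)$ and $l\notin P\setminus K$, so $[0,l]$ meets $K_\varphi$. If $0\in\Gamma(k)$, then $[0,l]\subseteq\Gamma(k)$, and minimality gives $k\in K_\varphi$. Now $0\le k$ and (1) give $k=0$, a contradiction.

Give $L$ an inner product. For each $k\in\mathrm{Min}(K)$, some $w\in L$ has positive inner product with all of $\Gamma(k)$. The same $w$ works near $k$, by the closed graph and bounded range of $\Gamma$. A partition of unity gives a continuous map $w:\mathrm{Min}(K)\to L\setminus\{0\}$ with
$$\langle w(k),l\rangle>0,\qquad\forall l\in\Gamma(k).$$
On the relative boundary of $P$ we have $k\in\Gamma(k)$. There $w$ is therefore homotopic, along segments, to the inclusion into $L\setminus\{0\}$. This inclusion is not null-homotopic, so the boundary cannot be contracted in $\mathrm{Min}(K)$.

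Finally, convexity of $K+C$ implies $(H_0)$ by Lemma 2.1. □

**Corollary 3.1** *Let $A\subseteq\mathbb R^n$ be compact and convex, let $C=\mathbb R^m_+$, and let $f:A\to\mathbb R^m$ be continuous. Suppose that each $f_i$ is strictly quasiconvex, that is,*
$$f_i((1-t)x+tx')<\max\{f_i(x),f_i(x')\}\quad\text{for }x\ne x',\ 0<t<1.$$
*Then $f(A)$ has property $(H_0)$ iff $f(A)+C$ is convex.*

*Proof* For $y\in\mathbb R^m$, the function $\max_i(f_i-y_i)$ has a unique minimizer $r(y)$ on $A$. Compactness and uniqueness make $r$ continuous. The map $f\circ r$ takes values in $\mathrm{Min}(f(A))$ and fixes this set pointwise. So $\mathrm{Min}(f(A))$ is a retract of $\mathbb R^m$ and is contractible. □

*Example 3.1* Holes of every possible dimension occur. Let $\varphi\in B^{st}$, and let $K$ be a Euclidean sphere in a nonzero finite-dimensional subspace of $\ker\varphi$. Every $K_\psi$ is a point or all of $K$, and $K_\varphi=K$. By Theorem 3.1, $(H_0)$ holds, while $K+C$ is not convex.

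*Example 3.2* Compactness cannot be dropped. Let $C=\mathbb R^3_+$, and let $K$ be a bounded, relatively open, L-shaped subset of the plane $y_1+y_2+y_3=0$. Each $Q(K-\overline y)$ with $\overline y\in K$ is a half-space, so $(H_0)$ holds. Yet $\mathrm{Min}(K)=K$ is contractible, $K+C$ is not convex, and condition (ii) of Theorem 3.1 fails.

The same restrictions apply to the multiplier rule [7, Theorem 5.1]. Let $D$ be a nontrivial pointed convex cone with nonempty core in a linear space $Z$. Let $F$ and $G:A\rightrightarrows Z$ have nonempty values, and put $S:=\{x\in A\mid G(x)\cap(-D)\ne\emptyset\}$.

**Proposition 3.1** *If $(F-\overline y+\epsilon)\times G$ is generalized $C\times D$-subconvexlike on $A$ and $\mathrm{vcl}(\mathrm{cone}(G(A)+D))=Z$, then $F(S)-\overline y+\epsilon$ is generalized $C$-subconvexlike.*

*Proof* Let $W$ be the image of $(F-\overline y+\epsilon)\times G$. The sets
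$$\Omega:=\mathrm{cone}(W)+\mathrm{cor}(C)\times\mathrm{cor}(D),\qquad\Omega_0:=\{w\mid(w,0)\in\Omega\}$$
are convex. Since $0\notin\mathrm{cor}(D)$, the set $\Omega_0$ lies in $R:=\mathrm{cone}(F(S)-\overline y+\epsilon)+\mathrm{cor}(C)$.

By the second assumption, $\mathrm{cone}(G(A)+D)$ meets $-\mathrm{cor}(D)$, and hence so does $G(A)$. Thus $(w_0,-h)\in\Omega$ for some $w_0\in Y$ and $h\in\mathrm{cor}(D)$. If $w\in R$, then $(w,th)\in\Omega$ for all $t>0$. By convexity, $(w+tw_0)/(1+t)\in\Omega_0$. Therefore $\mathrm{cl}(R)=\mathrm{cl}(\Omega_0)$ is convex, and Lemma 2.1 applies. □

*Remark 3.2* If $F(S)$ is compact and the hypotheses of [7, Theorem 5.1] hold at each of its Henig points, then $F(S)$ has property $(H_\epsilon)$. The necessary conditions for this property proved here then apply to $K=F(S)$.

## 4 Finite problems

In this section $K$ is finite. By Lemma 2.3(i), its Henig points are exactly its minimal points. Define a graph $\mathcal G(K)$ on $\mathrm{Min}(K)$ by joining two distinct points when they belong to a common $K_\varphi$ and no point of $K$ lies strictly between them.

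**Theorem 4.1** *A finite set $K$ has property $(H_0)$ iff every minimal point is supported and every $K_\varphi$, $\varphi\in B^{st}$, lies on a line. In that case $\mathcal G(K)$ is a tree. If also $C=\mathbb R^m_+$, this tree has at most $m$ leaves.*

*Proof* The relative boundary of a polytope of dimension at least two is infinite. So necessity follows from Theorem 3.1.

For sufficiency only (5) needs proof. Let $K_\varphi$ span the line $a+\mathbb Rw$, with $a\in K_\varphi$. The cone $\mathbb Rw+C$ is closed, because $\mathbb Rw\cap C=\{0\}$. Suppose that $k\in K$ lies outside $a+\mathbb Rw+C$. Separation gives a functional $\psi$, nonnegative on $C$, with $\psi(w)=0$ and $\psi(k)<\psi(a)$.

For $t\ge0$, the functional $\varphi+t\psi$ is in $B^{st}$ and is constant on the line. At $t=0$, all points of $K$ off the line have larger values than $a$. For large $t$, the point $k$ has a smaller value. At the first $t$ at which a point off the line ties with $a$, there are three non-collinear minimizers. This is a contradiction.

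Assume now that $(H_0)$ holds. Each $K_\varphi$ is connected in $\mathcal G(K)$. Along a segment $(\varphi_t)$ in $B^{st}$, finiteness gives $K_{\varphi_s}\subseteq K_{\varphi_t}$ for $s$ near $t$. So the component containing $K_{\varphi_t}$ does not depend on $t$. As all vertices are supported, the graph is connected.

Let $\{a,b\}$ be an edge, and let $\ell$ be the line through $a$ and $b$. For each vertex $k$, the interval $(k-C)\cap\ell$ is nonempty by (5). By (1), it misses the open segment $(a,b)$. Call $k$ an $a$-vertex or a $b$-vertex according to the side on which this interval lies.

Suppose that an edge $\{a',b'\}$ joins the two classes. Taking convex combinations, we find for each $x\in(a,b)$ a point $x'\in[a',b']$ with $x\le x'$. By (1), $x=x'$. Thus $[a,b]\subseteq[a',b']$, and the two edges coincide. Every edge is therefore a bridge, and $\mathcal G(K)$ is a tree.

Finally, let $C=\mathbb R^m_+$, and let $b$ be a leaf with neighbour $a$. Choose $i$ with $b_i<a_i$. Every vertex $k\neq b$ is an $a$-vertex, so $k\ge a+t(a-b)$ for some $t\ge0$. Hence $k_i>b_i$. Each leaf is thus the unique minimizer of some coordinate among the vertices, and there are at most $m$ leaves. □

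The next construction uses the convexity of distances along paths in a tree, which is familiar from location theory [17].

**Theorem 4.2** *Let $C=\mathbb R^m_+$. Every finite tree with at most $m$ leaves is isomorphic to $\mathcal G(K)$ for a finite set $K\subseteq\mathbb R^m$ with property $(H_0)$.*

*Proof* A single vertex is trivial. Otherwise, list all leaves as $v_1,\dots,v_m$, allowing repetitions. Let $\rho$ be the graph distance, put $f_i(v):=2^{\rho(v,v_i)}$, and let $K$ be the image of $f$. For $v\ne w$, extend the path between them to leaves at both ends. This shows that $f(v)-f(w)$ has entries of both signs. In particular, $f$ is injective.

If $u,v,w$ are consecutive on a path, at least one of $u,w$ is farther from $v_i$ than $v$ is. Hence
$$f_i(u)+f_i(w)\ge\tfrac52f_i(v).$$
So every weighted sum with positive weights is strictly convex along paths. Its minimizers are one vertex or two adjacent vertices.

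For each edge $\{v,w\}$ there are positive weights giving $v$ and $w$ the same value. Strict convexity along paths then makes both of them minimizers. Thus all points of $K$ are supported, $\mathcal G(K)$ is the given tree, and Theorem 4.1 applies. □

*Remark 4.1* Finiteness cannot be replaced by discreteness. For $C=\mathbb R^3_+$, the integer points of the plane $y_1+y_2+y_3=0$ have property $(H_0)$, and all of them minimize one weighted sum.

## 5 Lower bounds for the tolerance

We first record what happens when $\epsilon$ is an interior point and $F$ is replaced by $F+C$, as in [7, Proposition 3.2].

**Proposition 5.1** *Let $\epsilon\in\mathrm{cor}(C)$. If $K+C-\overline y+\epsilon$ is generalized $C$-subconvexlike for every $\overline y\in\epsilon\text{-HE}(K+C,B)$, then $K+C$ is convex.*

*Proof* Otherwise some point of $\mathrm{conv}(K)+\mathrm{cor}(C)$ lies outside $K+C$. Moving it in the direction $e$, we find $z\in\mathrm{conv}(K)+\mathrm{cor}(C)$ with $z\notin K+C$ and $\overline y:=z+\epsilon\in K+C$.

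Since $\mathrm{dist}(z,K+C)>0$ and $K$ is bounded, (2) gives $(z-K)\cap C_\delta=\emptyset$ for small $\delta$. As $C_\delta+C=C_\delta$, it follows that $\overline y\in\epsilon\text{-HE}(K+C,B)$. But $\varphi(z)>\min\varphi(K)$ for all $\varphi\in B^{st}$, contrary to Lemma 2.2. □

For $K$ itself, $(H_\epsilon)$ holds trivially once $K-K+\epsilon\subseteq C$. We now bound how small $\epsilon$ can be. For the rest of this section, $Y=\mathbb R^m$, $C=\mathbb R^m_+$ and $e=(1,\dots,1)$. Put $U:=\mathrm{conv}(K)+C$ and
$$U_j:=\{x\mid\text{for each }I\text{ with }|I|\le j\text{ there is }u\in\mathrm{conv}(K)\text{ with }u_i\le x_i\ \forall i\in I\}.$$
Thus $U_j\supseteq U$ consists of the targets that the convexified problem can meet for any $j$ objectives at a time.

Let $\mathcal H^s$ denote Hausdorff measure. The assumption $\mathcal H^{d+1}(K)=0$ below holds with $d=0$ for countable $K$. It also holds for single-valued Lipschitz objectives with $d$ continuous variables and finitely many integer variables.

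**Theorem 5.1** *Let $d\ge0$ be an integer, and let $K\subseteq\mathbb R^m$ be compact with $\mathcal H^{d+1}(K)=0$. Let $\epsilon\in C$, and suppose that $\epsilon\ne0$ or that $K$ is finite. If $K$ has property $(H_\epsilon)$, then*
$$U_{d+2}+\epsilon\subseteq U. \tag{8}$$

*Proof* Fix $\psi\in B^{st}$ and $\overline y\in K_\psi$. Put $K':=K-\overline y+\epsilon$ and $Q:=\mathrm{cone}(K')+C$.

The cone $Q$ is closed. For finite $K$ it is a finite union of polyhedral cones. For $\epsilon\ne0$, the compact set $K'$ misses $-C$, so the scalars $\lambda_i$ in any convergent sequence $\lambda_ik_i+c_i$ of points of $Q$ are bounded. By $(H_\epsilon)$ and Lemma 2.1, $Q$ is convex. Also $\psi\ge0$ on $Q$.

A closed convex set with nonempty interior is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique [18, Theorem 18.8]. Let $w$ be such a point of $Q$, with half-space $\{\varphi\ge0\}$. Here $\varphi$ has nonnegative entries, and we normalize supporting functionals by $\varphi(e)=1$. Let $I$ be the support of $\varphi$. We claim that
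$$|I|\le d+2. \tag{9}$$

By uniqueness and compactness, there is an open ball $O$ about $w$ such that every supporting functional $\varphi'$ at a point $w'\in O\cap\partial Q$ has positive entries on $I$. Write $w'=\lambda k+c$ with $\lambda\geq0$, $k\in K'$ and $c\in C$. From $0=\lambda\varphi'(k)+\varphi'(c)$ we get $c_i=0$ for $i\in I$. Thus, with $\pi_I$ denoting coordinate projection,
$$\pi_I(O\cap\partial Q)\subseteq\pi_I(\mathrm{cone}(K')). \tag{10}$$

Fix $i_0\in I$, and let $v$ be the corresponding unit vector. For small $\tau>0$, the point $w-\tau v$ is outside $Q$. The point $w+\tau v$ is in $Q$. It is an interior point, since a supporting functional $\varphi'$ there would satisfy $0=\varphi'(w)+\tau\varphi'_{i_0}>0$. Every sufficiently small translate of $[w-\tau v,w+\tau v]$ therefore meets $O\cap\partial Q$. By (10), the projection of $\mathrm{cone}(K')$ onto the coordinates $I\setminus\{i_0\}$ has nonempty interior.

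On the other hand, $\mathcal H^{d+2}(K'\times[0,n])=0$ for each $n$. To see this, cover $K'$ by balls of radii $r_i\le1$ with $\sum r_i^{d+1}$ arbitrarily small, and cover each corresponding cylinder by $O(n/r_i)$ balls of radius $2r_i$. The map $(k,\lambda)\mapsto\lambda k$ is Lipschitz on these sets, so $\mathcal H^{d+2}(\mathrm{cone}(K'))=0$. It follows that $|I|-1\le d+1$, which is (9).

Now let $x\in U_{d+2}$. For each of the functionals $\varphi$ above, (9) gives
$$\varphi(x)\ge\min\varphi(K)\ge\varphi(\overline y-\epsilon).$$
Hence $x-\overline y+\epsilon\in Q$, and so $\psi(x+\epsilon)\ge\min\psi(K)$. This holds for all $\psi$ with positive entries, and by continuity for all $\psi$ with nonnegative entries. By separation, $x+\epsilon\in U$. □

*Remark 5.1* The cones in this proof are conical analogues of the cap bodies and tangential bodies of convex geometry [19, Sect. 2.2]. For convex objectives, Helly-type reductions to few objectives are classical [20]. Theorem 5.1 assumes no convexity of the objectives or of the decision set.

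*Example 5.1* Refining a discretization does not make the tolerance small. Let $m\ge3$, and let $K$ be a finite subset of
$$\{y\in\mathbb R^m\mid y_1^2+\dots+y_m^2=1,\ y_i<0\ \forall i\}$$
that is $\delta$-dense in this set for the maximum norm. Every $y\in K$ is supported, with weight vector $-y$.

We have $(\delta-1/\sqrt2)e\in U_2$, while the coordinates of each point of $U$ have sum at least $-\sqrt m$. By (8), property $(H_\epsilon)$ requires
$$\frac1m\sum_{i=1}^m\epsilon_i\ \ge\ \frac1{\sqrt2}-\frac1{\sqrt m}-\delta .$$
The right side has a positive limit as $\delta\to0$. For comparison, each objective varies by less than $1$ on $K$.

The next theorem shows that (8) is sharp in both respects.

**Theorem 5.2** *Let $d\ge0$ be an integer and let $0\le\theta<1$. For all sufficiently large $m$ there are a compact set $K\subseteq\mathbb R^m$ with $\mathcal H^{d+1}(K)=0$ and a vector $\epsilon\in\mathrm{cor}(C)$ such that $K-\overline y+\epsilon$ is generalized $C$-subconvexlike for every $\overline y\in K$, but*
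$$U_{d+2}+\theta\epsilon\not\subseteq U\qquad\text{and}\qquad U_{d+1}+\epsilon\not\subseteq U.$$

*Proof* Let $m\ge d+2$. Let $\Sigma$ be the simplex of probability vectors in $\mathbb R^m$, and let $\Sigma_d$ consist of those with at most $d+1$ nonzero entries. Put $K:=-\Sigma_d$ and $\epsilon:=e/(d+2)$.

Fix $\overline y\in K$ and put $w:=\epsilon-\overline y$. Then $K-\overline y+\epsilon=w-\Sigma_d$, and $w_i\ge1/(d+2)$ for all $i$. Given $x\in\Sigma$, let $I$ index $d+2$ largest ratios $x_i/w_i$, and let $\mu$ be the smallest of these. The positive part $r$ of $x-\mu w$ has at most $d+1$ nonzero entries, and
$$\sum_i r_i=\sum_{i\in I}(x_i-\mu w_i)\le1-\mu .$$
So $\mu\le1$ and $r\le(1-\mu)x'$ for some $x'\in\Sigma_d$. Consequently
$$w-x\ge(1-\mu)w-r\ge(1-\mu)(w-x').$$
Thus $w-\Sigma\subseteq Q(w-\Sigma_d)$, and Lemma 2.1 gives generalized subconvexlikeness.

For $j\le m$ we have $-e/j\in U_j$, whereas $-te\in U$ iff $t\le1/m$. The first non-inclusion therefore holds when $m>(d+2)/(1-\theta)$. The second holds when $m>(d+1)(d+2)$. □

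## 6 Conclusions

For compact images and solid, vectorially closed cones with a base, we have identified the problems whose exact Henig solutions are all covered by the scalarization theorem of [7]. They differ from cone convexlike problems only by holes in finite-dimensional dominating flats, and the finite ones are organized as trees. The multiplier theorem of [7] is subject to the same restrictions. For low-dimensional images under the componentwise order, any admissible positive tolerance obeys the sharp bound (8).

For a single fixed $\epsilon\ne0$ we have obtained a necessary condition for $(H_\epsilon)$, not a characterization. It also remains to find the counterpart of Theorem 3.1 for images that are only weakly compact.
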